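\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbf F}
\newcommand{\Bool}{\mathbf{Bool}}
\newcommand{\Horn}{\mathbf{Horn}}
\newcommand{\dHorn}{\mathbf{dHorn}}
\newcommand{\Krom}{\mathbf{Krom}}
\newcommand{\Core}{\mathbf{core}}
\newcommand{\Aff}{\mathbf{Aff}}
\newcommand{\IHS}{\mathbf{IHS}}
\newcommand{\Min}{\mathbf{Min}}
\newcommand{\Pow}{\mathcal P}
\newcommand{\ft}{\mathit{ft}}
\newcommand{\val}[1]{\lVert #1\rVert}

\title{On Preservation Theorems for Sub-Propositional Fragments of\\
Equality-Free First-Order Logic and Serial Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Keisler--Galvin theorem, a first-order sentence is equivalent to a Horn sentence exactly when it is preserved under reduced products. For relational sentences without equality, we prove a theorem of this kind for the Krom fragment, for the core fragment, and for every other sub-propositional fragment, by which we mean a Boolean co-clone containing the literals. The filter of a reduced product is replaced by a voting rule that respects the fragment; for Krom sentences, these are the monotone self-dual rules. It follows that fresh relation symbols never help in rewriting such a sentence into a fragment. We then consider modal formulas over serial frames, read as first-order sentences through the functional translation. Whether such a formula is equivalent to a first-order sentence of a given fragment is decidable for exactly four fragments: the unrestricted, Horn, dual Horn, and affine ones. For all others, including Krom and core, it is undecidable already with one modality.
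\end{abstract}

\section{Introduction}

A logic can be weakened by restricting the propositional shape of its formulas while leaving its quantifiers or modalities free. The best-known restrictions ask for a conjunction of Horn clauses, which have at most one positive literal, or of Krom clauses~\cite{krom}, which have at most two literals. Clauses that meet both conditions are called core. A preservation theorem describes the expressive power of such a restriction exactly: it gives operations on models under which a formula is preserved if and only if it can be rewritten in the restricted form.

In propositional logic these theorems are known for all fragments at once. The fragments are the co-clones of Post's lattice~\cite{post}, and each consists of the formulas preserved by its polymorphisms~\cite{bkkr,geiger}; for instance, Horn corresponds to conjunction and Krom to majority~\cite{schaefer}. In first-order logic, Keisler~\cite{keisler} characterized Horn sentences by reduced products under the continuum hypothesis, and Galvin~\cite{galvin} removed the hypothesis. Direct products do not suffice~\cite{changmorel}. Later work, such as~\cite{mansfield,goldbring}, reproves or extends this result, still for Horn-like sentences. We know of no corresponding theorem for Krom or core sentences with arbitrary quantifier prefixes.

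For modal logic, Bresolin, Mu\~noz-Velasco, and Sciavicco~\cite{bms16,bms18} compared the Horn, Krom, and core fragments, both without fresh letters (weak expressivity) and with them (strong expressivity). They showed that one sub-Horn fragment is closed under intersections of models and another under products, and they observed that these arguments do not carry over to the Krom fragments. Horn modal and description logics have a model theory of their own~\cite{sturm,lpw,jpwz}. The preservation properties usually studied for modal formulas, such as monotonicity and preservation under submodels, are decidable~\cite{bcy}.

This paper finds the operation that corresponds to each fragment, and asks when preservation under it can be decided. The operation takes a Cartesian product and settles each atomic fact by a vote among the factors. We prove two main results.
\begin{enumerate}
\item For every sub-propositional fragment $\F$, a relational sentence without equality is equivalent to a prenex sentence with matrix in $\F$ if and only if it is preserved under products whose voting rule respects $\F$ (Theorem~\ref{th:main}). No set-theoretic hypothesis is needed.
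\item Read modal formulas over serial frames as first-order sentences through the functional translation, which keeps the shape of clauses. Equivalence to a first-order sentence of $\F$ is then decidable if $\F$ is the unrestricted, Horn, dual Horn, or affine fragment, and undecidable otherwise (Theorem~\ref{th:dichotomy}).
\end{enumerate}
The Horn case of the first result is the equality-free form of the Keisler--Galvin theorem. Our proof combines the Feferman--Vaught method~\cite{fv}, which Galvin also used, with Boolean-valued models, whose use for Horn classes goes back to Mansfield~\cite{mansfield}. The reading of ultraproducts as votes comes from social choice theory~\cite{lauwers}.

\section{Preliminaries}

A \emph{(sub-propositional) fragment} is a class $\F$ of propositional formulas that contains $\top$, $\bot$, the literals, and the formulas $p\leftrightarrow q$, and that is closed under conjunction, equivalence, substitution of letters for letters, and \emph{forgetting}, the step from $\gamma$ to $\gamma[p/\top]\vee\gamma[p/\bot]$. Thus fragments are the Boolean co-clones containing the literals. The largest is the class $\Bool$ of all formulas. The smallest, $\Min$, is generated by the literals and the formulas $p\leftrightarrow q$.

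Conjunctions of Horn, Krom, and core clauses give $\Horn$, $\Krom$, and $\Core$. Systems of linear equations modulo $2$ give $\Aff$. Conjunctions of clauses $\neg p$, $p\to q$, and $p_1\vee\dots\vee p_k$ give $\IHS^+$. The \emph{dual} of a fragment is obtained by negating all letters; the duals of $\Horn$ and $\IHS^+$ are $\dHorn$ and $\IHS^-$.

First-order signatures are finite and relational, nullary symbols are allowed, and formulas do not contain equality. (These conventions do not apply to auxiliary formulas about Boolean algebras and graphs.) An \emph{$\F$-formula} is a prenex formula whose matrix results from a member of $\F$ by substituting atoms for letters. Up to equivalence, $\F$-formulas are closed under $\wedge$, $\exists$, and $\forall$. A sentence is \emph{$\F$-definable} if it is equivalent to an $\F$-sentence of the same signature.

Equality is excluded because it makes the Krom restriction almost vacuous (cf.~\cite{changkeisler}). In structures with at least two elements, $A\vee B\vee C$ is equivalent to
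\[\exists xyz\,\big((A\vee x=y)\wedge(B\vee y=z)\wedge(C\vee x\neq z)\big),\]
and longer clauses can be treated in the same way.

All Boolean algebras are nontrivial, and we write their operations in set notation. A \emph{partition} is a finite family of pairwise disjoint elements, possibly zero, with union $1$. A \emph{rule} on a Boolean algebra $B$ is a map $u:B\to\{0,1\}$ with $u(0)=0$ and $u(1)=1$. An element $e$ \emph{wins} if $u(e)=1$ and \emph{loses} otherwise. We call $u$ an \emph{$\F$-rule} if, for every $\gamma(p_1,\dots,p_n)\in\F$ and all $e_1,\dots,e_n\in B$,
\[\gamma(e_1,\dots,e_n)=1\text{ in }B\quad\Longrightarrow\quad\gamma(u(e_1),\dots,u(e_n))\text{ is true}.\]
This is a set of first-order conditions on $(B,u)$. It suffices to check it on the generating clauses or equations, which gives the following descriptions:
\begin{itemize}
\item $\Bool$: the winning elements form an ultrafilter;
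\item $\Horn$: the winning elements form a filter;
\item $\dHorn$: the losing elements form an ideal;
\item $\Aff$: $u$ maps symmetric differences to sums modulo $2$;
\item $\Krom$: $u$ is monotone and \emph{self-dual}, that is, exactly one of $e$ and its complement wins;
\item $\Core$: $u$ is monotone and no two winning elements are disjoint;
\item $\IHS^+$: $u$ is monotone and every finite family with union $1$ has a winning member;
\item $\Min$: no condition.
\end{itemize}
Given structures $(A_i)_{i\in I}$ and a rule $u$ on the power set $\Pow(I)$, the \emph{product modulo $u$}, written $\prod_uA_i$, has the Cartesian product as its domain, and
\[\textstyle\prod_uA_i\models R(s_1,\dots,s_k)\quad\text{iff}\quad\{i: A_i\models R(s_1(i),\dots,s_k(i))\}\text{ wins}.\]
It is an \emph{$\F$-product} if $u$ is an $\F$-rule. A sentence is \emph{preserved under $\F$-products} if it holds in every $\F$-product of its models.

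Modal formulas are built from letters with the Boolean connectives and operators $\Diamond_\alpha,\Box_\alpha$, where $\alpha$ ranges over a finite set $\tau$. A Kripke model is \emph{serial} if every world has an $\alpha$-successor for every $\alpha$. We use the \emph{functional translation}~\cite{herzig,ohlbach}. For a word $w\in\tau^*$ of length $k$, the map $\ft_w$ commutes with the connectives, and
\[\ft_w(p)=p_w(x_1,\dots,x_k),\quad \ft_w(\Diamond_\alpha\varphi)=\exists x_{k+1}\,\ft_{w\alpha}(\varphi),\quad \ft_w(\Box_\alpha\varphi)=\forall x_{k+1}\,\ft_{w\alpha}(\varphi).\]
We write $\ft$ when $w$ is empty, and call a modal formula $\varphi$ \emph{$\F$-definable} if $\ft(\varphi)$ is. The equivalent $\F$-sentence need not itself be the translation of a modal formula. The clauses of~\cite{bms16} have the form $\Box\cdots\Box(\pm\lambda_1\vee\dots\vee\pm\lambda_n)$, where each $\lambda_j$ is a string of modal operators followed by a letter or $\top$. After renaming variables and moving the quantifiers to the front, their Horn, Krom, and core formulas translate to $\Horn$-, $\Krom$-, and $\Core$-sentences, respectively.

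Besides basic model theory and the decidability of modal satisfiability in serial models, we use four published results.
\begin{itemize}
\item[(P)] Every fragment other than $\Bool$, $\Horn$, $\dHorn$, and $\Aff$ is contained in $\Krom$, $\IHS^+$, or $\IHS^-$. This is read off Post's lattice~\cite{post}; see~\cite{ckz} for the description by clauses.
\item[(S)] Elementarily equivalent structures have isomorphic ultrapowers~\cite{shelah}.
\item[(R)] The monadic second-order theory of the infinite binary tree is decidable~\cite{rabin}.
\item[(T)] No decidable set of sentences contains every sentence that is false in all graphs and no sentence that is true in some finite graph~\cite{lavrov,eltt}. Here graphs are nonempty, undirected, and loopless.
\end{itemize}

\section{First-Order Fragments}

In this section we prove the preservation theorem. We work with a slightly more general notion than a product. A \emph{Boolean model} consists of a nonempty set $S$, a Boolean algebra $B$, and a value $\val\theta\in B$ for each sentence $\theta$ with parameters from $S$, such that:
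\begin{itemize}
\item[(B1)] $\val\cdot$ commutes with the connectives, where $\forall$ abbreviates $\neg\exists\neg$;
\item[(B2)] $\val{\theta(s)}\subseteq\val{\exists y\,\theta(y)}$ for all $s\in S$;
\item[(B3)] if $e_1,\dots,e_m$ is a partition and $e_j\subseteq\val{\exists y\,\theta_j(y)}$ for all $j$, then there is $s\in S$ with $e_j\subseteq\val{\theta_j(s)}$ for all $j$.
\end{itemize}
A rule $u$ on $B$ turns it into an ordinary structure $S_u$ with domain $S$, in which an atom is true if and only if its value wins. We need two examples.
\begin{itemize}
\item[(E1)] Let $S=\prod_{i\in I}A_i$, let $\pi:\Pow(I)\to B$ be a surjective homomorphism, and put $\val{\theta(\bar s)}=\pi(\{i:A_i\models\theta(\bar s(i))\})$. For (B3), lift the partition to $I$ and choose witnesses coordinatewise where they exist. Here $S_u=\prod_{u\circ\pi}A_i$.
\item[(E2)] Let $A$ be a finite structure and $B$ a field of subsets of $I$. Let $S$ consist of the maps $I\to A$ whose fibres lie in $B$, and put $\val{\theta(\bar s)}=\{i:A\models\theta(\bar s(i))\}$. For (B3), choose in each coordinate the first witness in a fixed ordering of $A$.
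\end{itemize}

\begin{lemma}\label{lem:sound}
If an $\F$-sentence has value $1$ in a Boolean model and $u$ is an $\F$-rule, then it is true in $S_u$.
\end{lemma}

\begin{proof}
We allow parameters and use induction on the prefix. For the empty prefix, the claim is the definition of an $\F$-rule. If $\val{\forall y\,\eta}=1$, then $\val{\eta(s)}=1$ for all $s$, by (B1) and (B2). If $\val{\exists y\,\eta}=1$, then $\val{\eta(s)}=1$ for some $s$, by (B3).
\end{proof}

The next lemma is the Feferman--Vaught reduction in the form that we need. For a list $\theta_1,\dots,\theta_m$ and $K\subseteq\{1,\dots,m\}$, let $\theta_K=\bigwedge_{j\in K}\theta_j\wedge\bigwedge_{j\notin K}\neg\theta_j$.

\begin{lemma}\label{lem:fv}
From a formula $\theta(\bar x)$ one can compute formulas $\theta_1(\bar x),\dots,\theta_m(\bar x)$ and a first-order formula $\theta^*$ such that, for every Boolean model, rule $u$, and tuple $\bar s$,
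\[S_u\models\theta(\bar s)\quad\text{iff}\quad(B,u)\models\theta^*(\val{\theta_1(\bar s)},\dots,\val{\theta_m(\bar s)}).\]
If $\theta$ is the $\ft_w$-translation of a modal formula, then so is every $\theta_j$.
\end{lemma}

\begin{proof}
For an atom, the list consists of the atom itself, and $\theta^*(Y)$ says that $Y$ wins. For a connective, concatenate the lists and apply the connective to the starred formulas. For $\exists y\,\theta$, take the list of all formulas $\exists y\,\theta_K$, and let $(\exists y\,\theta)^*((Y_K)_K)$ say that there is a partition $(Z_K)_K$ with $Z_K\subseteq Y_K$ for all $K$ and
\[\theta^*\Big(\bigcup_{K\ni1}Z_K,\ \dots,\ \bigcup_{K\ni m}Z_K\Big).\]
If $t$ is a witness for $y$ in $S_u$, then $Z_K=\val{\theta_K(\bar s,t)}$ is such a partition, by (B1) and (B2). Conversely, given such a partition, (B3) yields $t$ with $Z_K\subseteq\val{\theta_K(\bar s,t)}$ for all $K$. Both families are partitions, so they coincide, and $t$ is a witness by the inductive hypothesis. The last claim follows by the same induction.
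\end{proof}

For a sentence $\varphi$ with list $\varphi_1,\dots,\varphi_m$, let $\mathcal K$ be the set of those $K$ for which $\varphi\wedge\varphi_K$ is satisfiable. Define $\varphi^\sharp$ to be the following first-order sentence about $(B,u)$:
\[\text{every partition }(Z_K)_{K\in\mathcal K}\text{ satisfies }\varphi^*\Big(\bigcup_{K\ni1}Z_K,\ \dots,\ \bigcup_{K\ni m}Z_K\Big).\]
Two more lemmas let us construct rules and move them to power sets.

\begin{lemma}\label{lem:extend}
Let $(e_a)_a$ be a family in $B$ and $(t_a)_a$ a family of truth values. Suppose that $\gamma(e_{a_1},\dots,e_{a_n})=1$ implies that $\gamma(t_{a_1},\dots,t_{a_n})$ is true, for all $\gamma\in\F$ and all indices $a_1,\dots,a_n$. Then there is an $\F$-rule $u$ on $B$ with $u(e_a)=t_a$ for all $a$.
\end{lemma}

\begin{proof}
Take a letter $p_e$ for each $e\in B$ and a letter $q_a$ for each $a$. Let $\Delta$ be the set of members of $\F$ in these letters that have value $1$ under $p_e\mapsto e$, $q_a\mapsto e_a$. A finite conjunction $\gamma$ of members of $\Delta$ is in $\Delta$. Forgetting all letters $p_e$ in $\gamma$ gives a member of $\F$ that is implied by $\gamma$. It therefore has value $1$, and so it is true under $q_a\mapsto t_a$. By propositional compactness, this assignment extends to a model of $\Delta$. Let $u(e)$ be the value of $p_e$ in that model. Then $u$ is an $\F$-rule, and $u(e_a)=t_a$ because $\Delta$ contains $q_a\leftrightarrow p_{e_a}$.
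\end{proof}

\begin{lemma}\label{lem:powerset}
Every Boolean algebra has an ultrapower that is a homomorphic image of a power set algebra.
\end{lemma}

\begin{proof}
The algebra $B$ is an image of an infinite free Boolean algebra $C$. Both $C$ and $\Pow(\mathbb N)/\mathrm{fin}$ are atomless, hence elementarily equivalent. By (S), some ultrapower $C^U$ is isomorphic to an ultrapower of $\Pow(\mathbb N)/\mathrm{fin}$, say over the index set $L$. The latter is an image of $\Pow(\mathbb N)^L\cong\Pow(\mathbb N\times L)$, and $B^U$ is an image of $C^U$.
\end{proof}

\begin{theorem}\label{th:main}
For every fragment $\F$ and every relational sentence $\varphi$ without equality, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is $\F$-definable;
\item $\varphi$ is preserved under $\F$-products;
\item $(B,u)\models\varphi^\sharp$ for every Boolean algebra $B$ and every $\F$-rule $u$ on $B$.
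\end{enumerate}
\end{theorem}

\begin{proof}
That (1) implies (2) is Lemma~\ref{lem:sound}, applied to (E1) with $\pi$ the identity.

To show that (2) implies (3), suppose that a partition $(Z_K)_{K\in\mathcal K}$ refutes $\varphi^\sharp$ in $(B,u)$, where $u$ is an $\F$-rule. Both facts persist in ultrapowers of $(B,u)$. By Lemma~\ref{lem:powerset}, we may thus assume that there is a surjective homomorphism $\pi:\Pow(I)\to B$. Then $u\circ\pi$ is an $\F$-rule. Lift $(Z_K)_K$ to a partition $(I_K)_K$ of $I$, and for $i\in I_K$ choose $A_i\models\varphi\wedge\varphi_K$. In the Boolean model (E1) we have $\val{\varphi_j}=\bigcup_{K\ni j}Z_K$. By Lemma~\ref{lem:fv}, $\varphi$ fails in $\prod_{u\circ\pi}A_i$.

It remains to show that (3) implies (1). By compactness, it suffices to prove that $\varphi$ holds in every structure $N$ that satisfies all $\F$-sentences implied by $\varphi$. We may assume that $N$ is $\omega$-saturated. Take new constants $c_0,c_1,\dots$ We construct elements $b_0,b_1,\dots$ of $N$ and increasingly strong sentences $\Phi_0=\varphi,\Phi_1,\dots$, where $\Phi_n$ uses only the constants $c_0,\dots,c_{n-1}$, so that
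\begin{equation}\label{eq:inv}
\text{every $\F$-sentence in $c_0,\dots,c_{n-1}$ implied by $\Phi_n$ is true in $(N,b_0,\dots,b_{n-1})$.}
\end{equation}
Step $n$ treats a formula $\theta(y)$ in the constants $c_0,\dots,c_{n-1}$ in one of two ways. We arrange that every formula is eventually treated in both.
\begin{itemize}
\item[(a)] Put $\Phi_{n+1}=\Phi_n\wedge(\exists y\,\theta(y)\to\theta(c_n))$. Consider the $\F$-formulas $\eta(y)$ in $c_0,\dots,c_{n-1}$ with $\Phi_{n+1}\models\eta(c_n)$. They are closed under conjunction, up to equivalence. Each satisfies $\Phi_n\models\exists y\,\eta(y)$, because every model of $\Phi_n$ expands to a model of $\Phi_{n+1}$. By~\eqref{eq:inv} and saturation, some $b_n\in N$ satisfies all of them.
\item[(b)] Put $\Phi_{n+1}=\Phi_n$. Let $b_n$ satisfy $\theta$ in $(N,b_0,\dots,b_{n-1})$ if some element does, and let it be arbitrary otherwise. If $\Phi_n\models\eta(c_n)$, then $\Phi_n\models\forall y\,\eta(y)$, so~\eqref{eq:inv} is maintained.
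\end{itemize}

The theory $\Phi=\{\Phi_n:n\in\mathbb N\}$ is consistent, by~\eqref{eq:inv} applied to $\bot$. Let $B$ be its Lindenbaum algebra of sentences, let $S=\{c_0,c_1,\dots\}$, and let $\val\theta$ be the class of $\theta$. Conditions (B1) and (B2) are clear. For (B3), write $e_j=\val{\chi_j}$. The assumptions give $\Phi\models\exists y\bigwedge_j(\chi_j\to\theta_j(y))$, and a step of type (a) provides the required constant.

For an atomic sentence $a$, let $e_a=\val a$, and let $t_a$ be its truth value in $(N,b_0,b_1,\dots)$. If $\gamma\in\F$ and $\gamma(e_{a_1},\dots,e_{a_k})=1$, then $\Phi_n\models\gamma(a_1,\dots,a_k)$ for all large $n$, so $\gamma(t_{a_1},\dots,t_{a_k})$ is true by~\eqref{eq:inv}. Lemma~\ref{lem:extend} gives an $\F$-rule $u$ such that the map $c_n\mapsto b_n$ from $S_u$ to $N$ preserves and reflects atoms. By induction, using the steps of type (b) for $\exists$, it preserves and reflects all formulas without equality.

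Finally, $(\val{\varphi_K})_{K\in\mathcal K}$ is a partition, because $\Phi\models\varphi$. By (3) and Lemma~\ref{lem:fv}, $S_u\models\varphi$. Hence $N\models\varphi$.
\end{proof}

\begin{corollary}\label{cor:krom}
The following hold for every relational sentence $\varphi$ without equality:
\begin{enumerate}
\item $\varphi$ is equivalent to a Krom sentence if and only if it is preserved under products modulo monotone self-dual rules;
\item $\varphi$ is equivalent to a core sentence if and only if it is preserved under products modulo monotone rules in which any two winning sets intersect;
\item if the models of $\varphi$ are exactly the reducts of the models of an $\F$-sentence with additional relation symbols, then $\varphi$ is $\F$-definable.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two claims are instances of Theorem~\ref{th:main}. For the third, expand the factors of an $\F$-product to models of the $\F$-sentence. Their product satisfies that sentence, so its reduct satisfies $\varphi$. Now apply Theorem~\ref{th:main}.
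\end{proof}

In the terminology of~\cite{bms16}, the third claim says that weak and strong rewritability into a first-order fragment coincide.

\section{Modal Fragments}

We now apply Theorem~\ref{th:main} to modal formulas and determine when its conditions can be decided. Given serial models $M_i$ with worlds $w_i$, and a rule $u$ on $\Pow(I)$, let $\prod_uM_i$ have the Cartesian product as its set of worlds. A world $g$ is an $\alpha$-successor of $f$ if $g(i)$ is an $\alpha$-successor of $f(i)$ for \emph{all} $i$. A letter $p$ holds at $f$ if $\{i:M_i,f(i)\Vdash p\}$ wins. The distinguished world is $(w_i)_i$. With two factors and the rule in which only $I$ wins, this is the product of~\cite{bms16}.

\begin{corollary}\label{cor:modal}
A modal formula is $\F$-definable if and only if it is preserved under products of serial pointed models modulo $\F$-rules.
\end{corollary}

\begin{proof}
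Let $(M,w_0)$ be serial. Choose a set $A$ and, for each world and each $\alpha$, a surjection from $A$ onto its $\alpha$-successors. A word $w\in\tau^k$ and a tuple $\bar a\in A^k$ then determine a path from $w_0$. Let $p_w(\bar a)$ hold if $p$ is true at its end. We say that the resulting structure \emph{represents} $(M,w_0)$. By induction, it satisfies $\ft(\varphi)$ if and only if $M,w_0\Vdash\varphi$. Conversely, every structure $A$ represents a serial model on the tree $(\tau\times A)^*$. If $A_i$ represents $(M_i,w_i)$, then $\prod_uA_i$ represents $(\prod_uM_i,(w_i)_i)$ through the coordinatewise surjections. The claim now follows from Theorem~\ref{th:main}.
\end{proof}

For example, take three reflexive one-point models with valuations $\{p\}$, $\{q\}$, and $\{p,q,r\}$. They satisfy $p\wedge q\to r$, but their majority product does not. So this formula has no Krom rewriting even with fresh letters, and the weak separations that~\cite{bms16} derives from it are also strong.

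\begin{theorem}\label{th:decidable}
For $\F\in\{\Bool,\Horn,\dHorn,\Aff\}$, it is decidable whether a modal formula is $\F$-definable.
\end{theorem}

\begin{proof}
The case $\Bool$ is trivial. In the other cases, the set $\mathcal K$ for $\ft(\varphi)$ is computable, because by Lemma~\ref{lem:fv} it is determined by modal satisfiability questions. By Theorem~\ref{th:main} and the L\"owenheim--Skolem theorem, it remains to decide whether $\ft(\varphi)^\sharp$ holds in every countable Boolean algebra with an $\F$-rule.

We follow Rabin's encoding~\cite{rabin}. Every countable Boolean algebra is a quotient of the algebra of clopen subsets of $2^{\mathbb N}$ by a proper ideal. A set of nodes of the binary tree codes the union of the corresponding cylinders, and the clopen sets are those coded by finite antichains. Inclusion and the Boolean operations are definable by quantifying over branches. An ideal consists of the clopen subsets of an open set, so it too is coded by a set of nodes.

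A $\Horn$-rule or $\dHorn$-rule on the quotient is given by a second proper ideal containing the first. An $\Aff$-rule is given by the set $L$ of nodes whose cylinders win. The conditions on $L$ are that it contains the root, that it contains a node if and only if it contains exactly one of its children, and that none of its cylinders lies in the ideal. A finite antichain then codes a winning element if and only if it has an odd number of nodes in $L$, which is definable using the lexicographic order. So (R) applies in each case.
\end{proof}

The rest of this section shows that there are no further decidable cases. We first encode finite graphs in weighted majority rules. A \emph{window} of a rule $u$ is a pair $(Z,J)$ of disjoint elements such that $Z$ loses and $Z\cup J$ wins. It \emph{induces} the rule $u_{Z,J}(X)=u(Z\cup X)$ on the algebra $B|J$ of elements below $J$.

\begin{lemma}\label{lem:graphs}
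From a sentence $\sigma$ about graphs one can compute a sentence $\beta$, all of whose atoms have the form $u(t)$ for Boolean terms $t$, with the following properties.
\begin{enumerate}
\item If $\sigma$ is false in all graphs, then $\beta$ is false in every Boolean algebra with a rule.
\item Let $\sigma$ be true in a finite graph, and let $\F\in\{\Krom,\IHS^+\}$. Then there are a field of sets $B$ and a finitely additive $\mu:B\to[0,\infty]$ such that ``$X$ wins iff $\mu(X)>1/2$'' defines an $\F$-rule $u$. Moreover, for every window $(Z,J)$, the structure $(B|J,u_{Z,J})$ satisfies $\beta$, and $u_{Z,J}$ is neither a $\Horn$-rule nor a $\dHorn$-rule.
\end{enumerate}
\end{lemma}

\begin{proof}
With parameters $P,P_V,P_C,P_E$, define
\begin{align*}
X\approx X'&:\quad\forall Y\,\big[u((X\cap P)\cup(Y\setminus P))\leftrightarrow u((X'\cap P)\cup(Y\setminus P))\big],\\
X\sqsubseteq X'&:\quad (X\setminus X')\approx0,\\
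\mathrm{Blocks}(X)&:\quad X\sqsubseteq P_V\wedge X\not\approx0\wedge\exists Y\,(Y\sqsubseteq P_C\wedge X\approx Y),\\
\mathrm{Vertex}(X)&:\quad\mathrm{Blocks}(X)\wedge\forall Y\,(\mathrm{Blocks}(Y)\wedge Y\sqsubseteq X\to X\sqsubseteq Y),\\
\mathrm{Edge}(X,X')&:\quad\exists Y\,(Y\sqsubseteq P_E\wedge Y\approx (X\cup X')).
\end{align*}
Let $\beta$ say that, for some values of the parameters, $\mathrm{Vertex}$ is nonempty, mutual $\sqsubseteq$ is an equivalence relation on it that is compatible with $\mathrm{Edge}$, and the quotient is a graph satisfying $\sigma$. Claim (1) is immediate.

For (2), let $(V,E)$ be a finite graph satisfying $\sigma$. Let $C=\{v':v\in V\}$ be a copy of $V$, let $\Sigma=V\cup C\cup E\cup\{*\}$, and let $\varepsilon=1/(8|\Sigma|)$. Choose real numbers $\rho_{s,v}\in(\varepsilon,2\varepsilon)$, for $s\in\Sigma^*$ and $v\in V$, that are algebraically independent over $\mathbb Q$. Define weights
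\[m_s(v)=m_s(v')=\rho_{s,v},\qquad m_s(\{v,w\})=\rho_{s,v}+\rho_{s,w},\qquad m_s(*)=1-\sum_{a\neq*}m_s(a).\]
All weights lie in $(0,1-\varepsilon)$. Write $[s]$ for the cylinder of the word $s$. The equations $\mu([sa])=\mu([s])\,m_s(a)$ define a probability measure on the clopen subsets of $\Sigma^{\mathbb N}$.

For $\F=\Krom$, let $B$ be this field of clopen sets. For $\F=\IHS^+$, take countably many disjoint copies of $\Sigma^{\mathbb N}$, and let $B$ consist of the finite unions of cylinders and their complements, the latter having measure $\infty$. In both cases nonempty sets have positive measure, and the measures of the subsets in $B$ of any $X\in B$ are dense in $[0,\mu(X)]$. Every finite value of $\mu$ is a polynomial in the $\rho_{s,v}$ with integer coefficients, so it differs from $1/2$. The rule $u$ is monotone. In the first case it is self-dual. In the second, every finite cover has a member of infinite measure. So $u$ is an $\F$-rule.

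Fix a window $(Z,J)$ and put $c=1/2-\mu(Z)$. Then $0<c<\mu(J)$, and a set $X\subseteq J$ wins under $u_{Z,J}$ if and only if $\mu(X)>c$. From now on we work with this induced rule. Choose a cylinder $P=[s]\subseteq J$ with $\mu(P)<\min(c,\mu(J)-c)$. By density, whenever $0\le a<b\le\mu(P)$, there is $Y\subseteq J\setminus P$ with $c-b<\mu(Y)<c-a$. For this $Y$ and every $X\subseteq P$,
\begin{equation}\label{eq:test}
X\cup Y\text{ loses if }\mu(X)\le a,\qquad X\cup Y\text{ wins if }\mu(X)\ge b.
\end{equation}
It follows that $X\approx X'$ means $\mu(X\cap P)=\mu(X'\cap P)$, and that $X\sqsubseteq X'$ means $X\cap P\subseteq X'\cap P$. We may therefore restrict attention to subsets of $P$.

For any vertex $v$, the disjoint sets $[sv]$ and $[sv']$ have the same measure $\delta>0$. Applying~\eqref{eq:test} with $(a,b)=(0,\delta)$ gives two winning sets whose intersection loses. With $(a,b)=(\delta,2\delta)$ it gives two losing sets whose union wins. So $u_{Z,J}$ is neither a $\Horn$-rule nor a $\dHorn$-rule.

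To verify $\beta$, let $P_V$, $P_C$, and $P_E$ be the unions of the cylinders $[sa]$ with $a$ in $V$, $C$, and $E$, respectively. For $X\subseteq P$ we have
\[\mu(X)=\mu(P)\sum_{a\in\Sigma}m_s(a)\,k_a(X),\qquad\text{where }k_a(X)=\frac{\mu(X\cap[sa])}{\mu([sa])}\in[0,1].\]
Each $k_a(X)$ is an integer polynomial in those $\rho_{s',v}$ for which $sa$ is a prefix of $s'$.

Suppose that $X\subseteq P_V$ and $Y\subseteq P_C$ have the same measure. Comparing the coefficients of $\rho_{s,v}$ gives $k_v(X)=k_{v'}(Y)$. These polynomials have disjoint sets of variables, so they are integer constants, hence $0$ or $1$. Thus $X$ is a union of cylinders $[sv]$. Conversely, every such union has the same measure as its copy in $P_C$. Therefore $\mathrm{Vertex}$ defines exactly the sets $[sv]$ with $v\in V$.

Finally, suppose that $Y\subseteq P_E$ has the same measure as $[sv]\cup[sw]$. Then $k_e(Y)>0$ for some $e\in E$. For each vertex $z\notin\{v,w\}$, the coefficient of $\rho_{s,z}$ gives $\sum_{e'\ni z}k_{e'}(Y)=0$. Hence $e=\{v,w\}$. Conversely, if $e=\{v,w\}\in E$, then $[se]$ has that measure. So the interpreted graph is $(V,E)$, and $\beta$ holds.
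\end{proof}

We now build a formula $\varphi_\sigma$ with one modality. Write $\beta$ in prenex form $Q_1X_1\dots Q_dX_d\,\beta_0$ with $d\ge2$. Let $T$ consist of the terms $t$ for which $u(t)$ occurs in $\beta_0$, together with $0$, $1$, $X_1$, $X_2$, $X_1\cap X_2$, and $X_1\cup X_2$. Take a letter $q_t$ for each $t\in T$. Obtain the modal formula $\hat\beta$ from $\beta$ by replacing $\exists X_k$ by $\Diamond$, $\forall X_k$ by $\Box$, and $u(t)$ by $q_t$. For binary words $b$, put
\begin{align*}
\mathit{tree}_b&=\bigwedge_{t(b)=1}q_t\wedge\bigwedge_{t(b)=0}\neg q_t&&\text{if }|b|=d,\\
\mathit{tree}_b&=\Diamond\mathit{tree}_{b0}\wedge\Diamond\mathit{tree}_{b1}\wedge\Box(\mathit{tree}_{b0}\vee\mathit{tree}_{b1})&&\text{if }|b|<d.
\end{align*}
We write $\mathit{tree}$ when $b$ is empty.

Take also a letter $r_a$ for each $a\in\{0,1\}^4$. For a Boolean function $f$ of the variables $\xi_1,\dots,\xi_4$, let
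\[\langle f\rangle=\bigwedge_{f(a)=1}r_a\wedge\bigwedge_{f(a)=0}\neg r_a.\]
A world satisfying $\langle f\rangle$ has \emph{label} $f$. Put
\begin{align*}
\mathit{zero}&=\langle0\rangle\wedge\Box^d\textstyle\bigwedge_t\neg q_t,&
\mathit{one}&=\langle1\rangle\wedge\Box^d\textstyle\bigwedge_tq_t,\\
\mathit{conj}&=\Diamond\langle\xi_1\wedge\xi_2\rangle\wedge\Diamond\langle\xi_3\wedge\xi_4\rangle,&
\mathit{horn}&=\nu\wedge\Box^d(q_{X_1}\wedge q_{X_2}\to q_{X_1\cap X_2}),\\
\mathit{disj}&=\Diamond\langle\xi_1\vee\xi_2\rangle\wedge\Diamond\langle\xi_3\vee\xi_4\rangle,&
\mathit{dual}&=\nu\wedge\Box^d(q_{X_1\cup X_2}\to q_{X_1}\vee q_{X_2}),
\end{align*}
where $\nu=\Box^d(\neg q_0\wedge q_1)$. Note that $\mathit{tree}$ implies both $\mathit{horn}$ and $\mathit{dual}$. We use three labels that no weighted majority can produce:
\[h_1=\neg\xi_1,\qquad h_2=(\xi_1\wedge\xi_2)\vee(\xi_3\wedge\xi_4),\qquad h_3=(\xi_1\vee\xi_2)\wedge(\xi_3\vee\xi_4).\]
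Finally, let
\[\varphi_\sigma=\Diamond\mathit{zero}\wedge\Diamond\mathit{one}\wedge\bigwedge_{k=1}^4\Diamond\langle\xi_k\rangle\wedge(\delta_1\vee\dots\vee\delta_7),\]
where $\delta_j=\Diamond\langle h_j\rangle$ for $j\le3$, and
\begin{align*}
\delta_4&=\Diamond\mathit{tree},&\delta_5&=\mathit{conj}\wedge\Diamond\mathit{horn},\\
\delta_6&=\mathit{disj}\wedge\Diamond\mathit{dual},&\delta_7&=\mathit{conj}\wedge\mathit{disj}\wedge\Diamond(\nu\wedge\neg\hat\beta).
\end{align*}
The idea is that a product of models of $\mathit{tree}$ tests whether its own rule satisfies $\beta$. The formulas $\mathit{conj}$ and $\mathit{disj}$ record that a product has been taken, so that any further product that could do harm creates one of the labels $h_j$.

We evaluate modal formulas in structures through $\ft$, so an element $x$ is a successor of the root. The only predicates in $\ft(\varphi_\sigma)$ are the unary $r_a(x)$ and the $(d+1)$-ary $q_t(x,y_1,\dots,y_d)$.

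\begin{lemma}\label{lem:closed}
Let $A=\prod_uA_i$ be a product of models of $\varphi_\sigma$ modulo an arbitrary rule on $\Pow(I)$. If $I$ is finite, or if $\sigma$ is false in all graphs, then $A$ satisfies $\varphi_\sigma$.
\end{lemma}

\begin{proof}
The formulas $\Diamond\mathit{zero}$, $\Diamond\mathit{one}$, and $\Diamond\langle f\rangle$ are $\Min$-definable, hence preserved under all products. So we only need to find a disjunct $\delta_j$ that holds in $A$.

Suppose that the labels $f$ and $g$ occur in every factor, and let $X,Y\subseteq I$. Choose $x\in A$ whose coordinates have label $1$ on $X\cap Y$, label $f$ on $X\setminus Y$, label $g$ on $Y\setminus X$, and label $0$ elsewhere. The truth value of $r_a(x)$ is $u(X\cap Y)$, $u(X)$, $u(Y)$, or $u(X\cup Y)$, according as $(f(a),g(a))$ is $(0,0)$, $(1,0)$, $(0,1)$, or $(1,1)$.

If $u$ is not monotone, take a winning $X$ contained in a losing $Y$, and $f=g=\xi_1$. Then $x$ has label $h_1$, and we are done. So let $u$ be monotone. Taking two winning sets with a losing intersection, or two losing sets with a winning union, we obtain:
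\begin{itemize}
\item[(i)] if $u$ is not a $\Horn$-rule, then the label $f\vee g$ occurs in $A$;
\item[(ii)] if $u$ is not a $\dHorn$-rule, then the label $f\wedge g$ occurs in $A$.
\end{itemize}

Next, let $(Z,J)$ be a window, and let $A'$ be the product of $(A_i)_{i\in J}$ modulo $u_{Z,J}$. Extend any $x\in A'$ to $\tilde x\in A$ by choosing elements that satisfy $\mathit{one}$ on $Z$ and $\mathit{zero}$ outside $Z\cup J$. Then $r_a(\tilde x)$ agrees with $r_a(x)$, and $q_t(\tilde x,\bar y)$ agrees with $q_t(x,\bar y|_J)$. Since restriction to $J$ is onto, $x$ and $\tilde x$ satisfy the same subformulas of $\varphi_\sigma$ at that level. As $\varphi_\sigma$ is a positive combination of diamond formulas, it holds in $A$ if it holds in $A'$. So we may pass to any window.

If $I$ is finite, adding its elements one at a time gives a window with $|J|=1$. Then $A'$ is a factor, and we are done. Assume now that $\sigma$ is false in all graphs. Partition $I$ into sets $I_1,\dots,I_7$ such that $A_i$ satisfies $\delta_j$ for $i\in I_j$. Some pair $(I_1\cup\dots\cup I_{j-1},I_j)$ is a window. We may therefore assume that $u$ is monotone and that all factors satisfy the same $\delta_j$.

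If $u$ is both a $\Horn$-rule and a $\dHorn$-rule, it is a $\Bool$-rule and preserves every sentence. Otherwise at least one of (i) and (ii) applies, and we distinguish cases.
\begin{itemize}
\item $j\le3$. Then $\delta_j$ is preserved.
\item $j=5$. If $u$ is a $\Horn$-rule, then $\delta_5$ is preserved, being $\Horn$-definable. Otherwise (i) produces the label $h_2$.
\item $j=6$. Dually, $\delta_6$ is preserved or (ii) produces the label $h_3$.
\item $j=7$. Then (i) produces $h_2$ or (ii) produces $h_3$.
\item $j=4$. If $u$ is a $\Horn$-rule, then $\Diamond\mathit{horn}$ is preserved and (ii) gives $\mathit{conj}$, so $\delta_5$ holds. If $u$ is a $\dHorn$-rule, then dually $\delta_6$ holds.

Suppose that $u$ is neither. Then (i) and (ii) give $\mathit{disj}$ and $\mathit{conj}$. Choose $x$ such that every $x(i)$ satisfies $\mathit{tree}$; then $x$ satisfies $\nu$. Say that $y_1,\dots,y_k\in A$ \emph{match} $X_1,\dots,X_k\subseteq I$ if, for every $i$, the path $x(i),y_1(i),\dots,y_k(i)$ leads to a world satisfying $\mathit{tree}_b$, where $b$ records which of $X_1,\dots,X_k$ contain $i$. By the definition of $\mathit{tree}_b$, for $k<d$ every extension on one side is matched by an extension on the other. For $k=d$, the atom $q_t(x,\bar y)$ holds if and only if $t(X_1,\dots,X_d)$ wins. Hence $x$ satisfies $\hat\beta$ if and only if $(\Pow(I),u)\models\beta$. The latter is false by Lemma~\ref{lem:graphs}(1), so $\delta_7$ holds.\qedhere
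\end{itemize}
\end{proof}

\begin{lemma}\label{lem:open}
If $\sigma$ is true in a finite graph, then $\varphi_\sigma$ is neither $\Krom$-definable nor $\IHS^+$-definable.
\end{lemma}

\begin{proof}
Let $A$ have the seven elements $\mathbf0,\mathbf1,\mathbf t,\mathbf p_1,\dots,\mathbf p_4$. The element $\mathbf1$ has label $1$, each $\mathbf p_k$ has label $\xi_k$, and $\mathbf0$ and $\mathbf t$ have label $0$. Let $q_t(x,y_1,\dots,y_d)$ hold if and only if $x=\mathbf1$, or $x=\mathbf t$ and $t(b)=1$, where $b$ records which $y_k$ equal $\mathbf1$. Then $\mathbf0$, $\mathbf1$, and $\mathbf t$ satisfy $\mathit{zero}$, $\mathit{one}$, and $\mathit{tree}$, respectively. So $A$ satisfies $\varphi_\sigma$.

Let $\F\in\{\Krom,\IHS^+\}$, take $B$, $\mu$, and $u$ from Lemma~\ref{lem:graphs}(2), and form the Boolean model (E2). By Lemma~\ref{lem:sound}, every $\F$-sentence true in $A$ is true in $S_u$. It thus suffices to show that no $\delta_j$ holds in $S_u$. Let $x\in S$, and let $Z,J,J_1,\dots,J_4$ be its fibres over $\mathbf1,\mathbf t,\mathbf p_1,\dots,\mathbf p_4$.

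The label of $x$ is true at $a\in\{0,1\}^4$ if and only if $\mu(Z)+\sum_{k:a_k=1}\mu(J_k)>1/2$. It is monotone, so it is not $h_1$. The sums for $1100$ and $0011$ have the same total as the sums for $1010$ and $0101$. So the label cannot be true on one of these pairs and false on the other, which excludes $h_2$ and $h_3$. Hence $\delta_1$, $\delta_2$, and $\delta_3$ fail.

For $y_1,\dots,y_d\in S$, put $X_k=J\cap y_k^{-1}(\mathbf1)$. As $y_k$ ranges over $S$, the set $X_k$ ranges over $B|J$. The atom $q_t(x,\bar y)$ holds if and only if $Z\cup t(X_1,\dots,X_d)$ wins, with $t$ evaluated in $B|J$. If $x$ satisfies $\nu$, then $(Z,J)$ is a window, and Lemma~\ref{lem:graphs}(2) shows that $x$ satisfies $\hat\beta$ but neither $\mathit{horn}$ nor $\mathit{dual}$. Thus no element satisfies $\mathit{horn}$, $\mathit{dual}$, $\mathit{tree}$, or $\nu\wedge\neg\hat\beta$. Hence $\delta_4,\dots,\delta_7$ fail as well.
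\end{proof}

\begin{theorem}\label{th:dichotomy}
Let $\F$ be a fragment. It is decidable whether the functional translation of a modal formula is equivalent to an $\F$-sentence if and only if $\F$ is $\Bool$, $\Horn$, $\dHorn$, or $\Aff$. In all other cases the problem is undecidable already for formulas with one modality.
\end{theorem}

\begin{proof}
The four decidable cases are Theorem~\ref{th:decidable}. By (P), any other $\F$ is contained in $\Krom$, $\IHS^+$, or $\IHS^-$. Negating all letters exchanges definability in a fragment with definability in its dual, so we may assume that $\F\subseteq\Krom$ or $\F\subseteq\IHS^+$. If $\sigma$ is false in all graphs, then $\varphi_\sigma$ is $\F$-definable, by Lemma~\ref{lem:closed} and Theorem~\ref{th:main}. If $\sigma$ is true in a finite graph, then $\varphi_\sigma$ is not $\F$-definable, by Lemma~\ref{lem:open}. A decision procedure would contradict (T).
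\end{proof}

\begin{corollary}\label{cor:last}
For $\F\in\{\Krom,\Core\}$, the following hold:
\begin{enumerate}
\item it is undecidable whether a modal formula is preserved under $\F$-products of serial pointed models;
\item some sentence is preserved under all $\F$-products with finitely many factors but is not $\F$-definable.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor:modal} and Theorem~\ref{th:dichotomy}. For the second, take $\ft(\varphi_\sigma)$ with $\sigma=\top$, and apply Lemmas~\ref{lem:closed} and~\ref{lem:open}.
\end{proof}

The second claim is the analogue of Chang and Morel's example for Horn sentences~\cite{changmorel}. Their example, in which a product inherits an atom from a single factor, also suggested our use of $\mathit{zero}$ and $\mathit{one}$ to isolate a window.

\section{Conclusions}

For relational sentences without equality, every sub-propositional fragment is characterized by products modulo the voting rules that respect it. The same holds for modal formulas over serial frames under the functional translation. There the Horn and Krom restrictions behave very differently, as Table~\ref{tab:results} shows. Boolean algebras with a filter have a decidable theory, whereas weighted majority rules can encode all finite graphs.

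\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Fragment&Rules&Definability of modal formulas\\
\hline
$\Bool$&ultrafilters&trivial\\
$\Horn$, $\dHorn$&filters, complements of ideals&decidable\\
$\Aff$&additive modulo $2$&decidable\\
$\Krom$&monotone, self-dual&undecidable\\
$\Core$&monotone, winning sets intersect&undecidable\\
any other $\F$&$\F$-rules&undecidable\\
\hline
\end{tabular}
\caption{Voting rules and decidability, by fragment.}\label{tab:results}
\end{table}

Several questions remain. We have not determined the complexity of the decidable cases. Our modal results concern serial frames, because accounting for worlds without successors changes the shape of the translated clauses. They also concern equivalence to a first-order sentence of the fragment, which is a different problem from equivalence to a set of modal clauses. Finally, it would be interesting to know whether the dichotomy persists over reflexive or transitive frames, and for two-variable logic.

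\end{document}
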